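# A Short Proof of the Tension between Byzantine Robustness and No-Attack Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

An aggregator that tolerates $f<n/2$ Byzantine workers out of $n$ can lose accuracy even when every worker is honest. Yang, Shi and Li (2025) quantified this loss for gradient descent with an $(f,\kappa)$-robust aggregator and a constant learning rate. For smooth Polyak-Łojasiewicz objectives with gradient heterogeneity at most $G^2$, the average squared gradient norm has a worst-case asymptotic floor of $\frac{f}{n-f}G^2$, and this constant is tight. Their proof of the lower bound treats convergent, oscillating and divergent iterates separately. We prove the full theorem, including its last-iterate conclusion, with no case analysis: we sum the update rule and apply the Cauchy–Schwarz inequality once. A second application of Cauchy–Schwarz gives both properties of the trimmed mean that are needed for tightness. It also shows that the smallest $\kappa$ for which the trimmed mean with trimming parameter $f$ is $(f,\kappa)$-robust is exactly $\frac{f}{n-2f}$.

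## 1. Introduction

In distributed learning, a server combines gradients from many workers, some of which may be Byzantine, that is, may send arbitrary messages (Lamport et al., 1982). The usual defense is a robust aggregator such as Krum (Blanchard et al., 2017) or the coordinate-wise trimmed mean (Yin et al., 2018). The quality of such a rule is commonly measured by $(f,\kappa)$-robustness (Allouah et al., 2023).

Yang et al. (2025) determined what this defense costs when nobody attacks. Their main result is a lower bound for robust gradient descent that holds for every initial point and every constant learning rate (their Theorem 4.5), together with its tightness. For the lower bound, they solve the iteration on a quadratic instance and examine three ranges of the learning rate. For tightness, they analyze the trimmed mean by a three-group variance decomposition, and they import its robustness from Allouah et al. (2023). Chen et al. (2025) extend the lower bound to local updates and to a nonzero number of attackers. Their proof also solves the iteration, and it has four cases. These are the only proofs of the lower bound that we know, which leads to the following question:

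*Can the lower bound be proved without determining how the iterates behave?*

It can. This paper contributes the following:

- We prove the convergence lower bound for all initial points and all positive constant learning rates at once, from one telescoping identity and one use of Cauchy–Schwarz (Theorem 4.5). The last-iterate bound follows from the averaged bound and needs no separate analysis.

- We prove the no-attack accuracy and the robustness of the trimmed mean by a single inequality, valid for $f<n/2$ (Theorem 3.4). The tightness proof thus needs neither the three-group decomposition nor an imported robustness theorem.

- The same inequality gives the exact robustness coefficients of the coordinate-wise trimmed mean and the coordinate-wise median (with the midpoint convention for even $n$). Bareilles et al. (2026) asked for these coefficients.

The hard instance is that of Yang et al., translated and rescaled; what is new is its analysis. No proof below relies on a result of the cited papers.

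## 2. Preliminary

Throughout, $d\ge1$ and $0\le f<n/2$ are integers, $[n]=\{1,\dots,n\}$, the norm is Euclidean, and

$$\rho=\frac{f}{n-f}.$$

Worker $i$ holds a differentiable loss $F_i:\mathbb R^d\to\mathbb R$, and the goal is to minimize $F=\frac1n\sum_{i=1}^nF_i$. An aggregator is a map $\mathbf{Agg}:(\mathbb R^d)^n\to\mathbb R^d$. When all workers are honest, Byzantine-robust gradient descent (ByzGD) with constant learning rate $\eta$ is the iteration

$$\mathbf w_{t+1}=\mathbf w_t-\eta\,\mathbf{Agg}\big(\nabla F_1(\mathbf w_t),\dots,\nabla F_n(\mathbf w_t)\big).\tag{1}$$

For $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ and a nonempty set $S\subseteq[n]$, write

$$\bar{\mathbf x}_S=\frac1{|S|}\sum_{i\in S}\mathbf x_i,\qquad \sigma_S^2=\frac1{|S|}\sum_{i\in S}\|\mathbf x_i-\bar{\mathbf x}_S\|^2.$$

We drop the subscript when $S=[n]$. Expanding the square gives, for every $\mathbf y\in\mathbb R^d$,

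$$\frac1{|S|}\sum_{i\in S}\|\mathbf x_i-\mathbf y\|^2=\sigma_S^2+\|\bar{\mathbf x}_S-\mathbf y\|^2.\tag{2}$$

**Definition 2.1** (Allouah et al., 2023). For $\kappa\ge0$, an aggregator is *$(f,\kappa)$-robust* if $\|\mathbf{Agg}(\mathbf x_1,\dots,\mathbf x_n)-\bar{\mathbf x}_S\|^2\le\kappa\sigma_S^2$ for all inputs and all $S\subseteq[n]$ of size $n-f$.

**Definition 2.2** (Yang et al., 2025). For $\epsilon\ge0$, an aggregator is *$\epsilon$-accurate* if $\|\mathbf{Agg}(\mathbf x_1,\dots,\mathbf x_n)-\bar{\mathbf x}\|^2\le\epsilon\sigma^2$ for all inputs.

The lower bounds use only the case $\sigma_S=0$ of Definition 2.1, which we call the *majority property*: if $n-f$ inputs equal $\mathbf y$, then an $(f,\kappa)$-robust aggregator returns $\mathbf y$.

## 3. Analysis of Aggregation Error

This section shows that $\rho$ is the best accuracy that an $(f,\kappa)$-robust aggregator can have. The central proofs, here and in Section 4, are given in full where they occur. Two routine proofs are in Appendix A.

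### 3.1. General Lower Bound

Fix a unit vector $\mathbf e\in\mathbb R^d$ and set

$$\mathbf z_i=-\sqrt\rho\,\mathbf e\quad(i\le n-f),\qquad \mathbf z_i=\mathbf e/\sqrt\rho\quad(i>n-f).$$

If $f=0$, the second group is empty and every $\mathbf z_i$ is zero. Otherwise the two groups have sums $\mp\sqrt{f(n-f)}\,\mathbf e$, and their squared norms add up to $f$ and $n-f$, respectively. Thus

$$\sum_{i=1}^n\mathbf z_i=\mathbf 0,\qquad\frac1n\sum_{i=1}^n\|\mathbf z_i\|^2\le1.\tag{3}$$

**Theorem 3.1** (Lower bound; Yang et al., 2025). *An aggregator that is both $(f,\kappa)$-robust and $\epsilon$-accurate has $\epsilon\ge\frac f{n-f}$.*

*Proof.* On the inputs $\mathbf z_1,\dots,\mathbf z_n$, the majority property forces the output $-\sqrt\rho\,\mathbf e$. By (3) and Definition 2.2, $\rho\le\epsilon$. $\square$

This is the original argument with the inputs normalized.

### 3.2. General Upper Bound

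**Theorem 3.2** (Yang et al., 2025). *$(f,\kappa)$-robustness implies $\kappa$-accuracy.*

We do not need this result later. Appendix A.1 proves it for completeness, with identity (2) replacing the original counting of subsets.

### 3.3. Analysis for the Trimmed Mean

**Definition 3.3** (Yin et al., 2018). In each coordinate, the *trimmed mean* $\mathrm{TM}_{f/n}$ discards the $f$ smallest and the $f$ largest entries and averages the remaining $n-2f$.

**Theorem 3.4.** *Let $f<n/2$. For all $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ and all $S\subseteq[n]$ with $|S|\ge n-f$,*

$$\|\mathrm{TM}_{f/n}(\mathbf x_1,\dots,\mathbf x_n)-\bar{\mathbf x}_S\|^2\le\frac{f}{|S|-f}\,\sigma_S^2.\tag{4}$$

*In particular, $\mathrm{TM}_{f/n}$ is $\frac f{n-f}$-accurate and $\big(f,\frac f{n-2f}\big)$-robust.*

*Proof.* Both sides of (4) are sums over coordinates, so let $d=1$. After translating, reflecting and relabeling the inputs, we may assume that the trimmed mean is $0$, that $\bar x_S\ge0$, and that $x_1\le\dots\le x_n$.

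The set $A=S\cap[n-f]$ has at least $n-2f$ elements. So $\bar x_A$ is at most the mean of the $n-2f$ largest of $x_1,\dots,x_{n-f}$. That mean is the trimmed mean, hence $\bar x_A\le0$ and

$$0\le|S|\,\bar x_S\le\sum_{i\in S\setminus A}x_i.$$

The last sum has at most $f$ terms. By Cauchy–Schwarz and (2),

$$|S|^2\,\bar x_S^2\le f\sum_{i\in S}x_i^2=f\,|S|\,\big(\sigma_S^2+\bar x_S^2\big).$$

Therefore $(|S|-f)\,\bar x_S^2\le f\sigma_S^2$, which is (4). The final claims are the cases $|S|=n$ and $|S|=n-f$. $\square$

### 3.4. More Discussion

#### 3.4.1. About Earlier Proofs

The case $S=[n]$ is Theorem 3.6 of Yang et al. (2025). For scalars, this case belongs to the classical theory of order statistics; see Arnold & Groeneveld (1979). It also follows quickly from the inequality of Mallows & Richter (1969), by which the mean of any $k$ of $n$ numbers lies within $\sigma\sqrt{(n-k)/k}$ of their overall mean. For accuracy alone, that route is about as short as ours. Our centering step is borrowed from a standard proof of Cantelli's inequality.

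What Theorem 3.4 adds is the arbitrary set $S$. The same few lines then also prove robustness, which Allouah et al. (2023) established separately with $\kappa=\frac{6f}{n-2f}\big(1+\frac f{n-2f}\big)$.

#### 3.4.2. About the Sharpness of the Constants

No $(f,\kappa)$-robust aggregator satisfies (4) with a smaller constant, as shown by Chen et al. (2025) and, for $|S|=n-f$, by Allouah et al. (2023). To see this for $f\ge1$, put $\mathbf x_i=\mathbf e$ at $f$ indices of $S$ and $\mathbf x_i=\mathbf 0$ at all other indices. The output is $\mathbf 0$, so the squared error is $f^2/|S|^2$, while $\sigma_S^2=f(|S|-f)/|S|^2$.

Chen et al. matched this lower bound within a factor of 84. Theorem 3.4 matches it exactly, with two consequences:

- The least $\kappa$ for which $\mathrm{TM}_{f/n}$ is $(f,\kappa)$-robust is $\frac f{n-2f}$.
- The coordinate-wise median, with the midpoint convention for even $n$, is $\mathrm{TM}_{m/n}$ for $m=\lfloor\frac{n-1}2\rfloor$. Apply (4) and the example above with $m$ in place of $f$, to a set of size $n-f\ge n-m$. The least $\kappa$ for which the median is $(f,\kappa)$-robust is then $\frac m{n-f-m}$.

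This answers the question of Bareilles et al. (2026) for these two rules. They also ask about the geometric median, which we do not treat. For odd $n$, Paz et al. (2026) obtained the second value for majority vote on sign vectors. They left open whether a real-valued rule attains $\frac f{n-2f}$ for $f>0$.

## 4. Convergence

We work under the assumptions of Yang et al. (2025), with constants $L,\mu>0$ and $G\ge0$. Each inequality is required for all $\mathbf w,\mathbf w'\in\mathbb R^d$.

**Assumption 4.1** (Bounded loss). $F^*=\inf F$ is finite.

**Assumption 4.2** ($L$-smoothness). $\|\nabla F(\mathbf w)-\nabla F(\mathbf w')\|\le L\|\mathbf w-\mathbf w'\|$.

**Assumption 4.3** (Bounded heterogeneity). $\frac1n\sum_{i=1}^n\|\nabla F_i(\mathbf w)-\nabla F(\mathbf w)\|^2\le G^2$.

**Assumption 4.4** (Polyak-Łojasiewicz condition). $F(\mathbf w)-F^*\le\frac1{2\mu}\|\nabla F(\mathbf w)\|^2$.

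The main theorem is Theorem 4.5 of Yang et al. We state it with $\mu$ and $L$ prescribed in advance.

**Theorem 4.5** (Lower bound). *Let $f<n/2$, $G\ge0$ and $0<\mu\le L$. There are losses $F_1,\dots,F_n$ on $\mathbb R^d$ that satisfy Assumptions 4.1–4.4 and have the following property. Run ByzGD with any $(f,\kappa)$-robust aggregator, any initial point $\mathbf w_0$ and any constant learning rate $\eta>0$. Then for every $C_1<\frac f{n-f}G^2$ and every $K>0$, some integer $T>K$ satisfies both*

$$\frac1T\sum_{t=0}^{T-1}\|\nabla F(\mathbf w_t)\|^2>C_1\qquad\text{and}\qquad F(\mathbf w_T)-F^*>\frac{C_1}{2\mu}.\tag{5}$$

*Proof.* Take

$$F_i(\mathbf w)=\frac\mu2\|\mathbf w\|^2+G\langle\mathbf z_i,\mathbf w\rangle.$$

By (3), Assumption 4.3 holds and $F(\mathbf w)=\frac\mu2\|\mathbf w\|^2$. So the other three assumptions hold as well, Assumption 4.4 with equality.

Put $\mathbf g_t=\nabla F(\mathbf w_t)=\mu\mathbf w_t$, $\mathbf b=G\sqrt\rho\,\mathbf e$ and $h=\eta\mu>0$. The first $n-f$ workers all send $\mathbf g_t-\mathbf b$. By the majority property, (1) becomes $\mathbf g_{t+1}-\mathbf g_t+h\mathbf g_t=h\mathbf b$. Summing over $0\le t<N$ gives

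$$\mathbf g_N+h\sum_{t=0}^{N-1}\mathbf g_t=\mathbf g_0+Nh\,\mathbf b.\tag{6}$$

The squares of the coefficients on the left add up to $1+Nh^2$. By Cauchy–Schwarz,

$$\frac1{N+1}\sum_{t=0}^{N}\|\mathbf g_t\|^2\ \ge\ \frac{\|\mathbf g_0+Nh\,\mathbf b\|^2}{(N+1)(1+Nh^2)}\ \xrightarrow[N\to\infty]{}\ \|\mathbf b\|^2=\rho G^2>C_1.\tag{7}$$

So the first inequality in (5) holds for all large $T$. The second is equivalent to $\|\mathbf g_T\|^2>C_1$. It holds for infinitely many $T$, since otherwise the averages in (7) would have upper limit at most $C_1$. $\square$

No cases arise because the endpoint $\mathbf g_N$ stays on the left of (6). Treating it as an error term would require knowing whether the iterates are bounded, which depends on $\eta$. On the left, it is one more term of the sum being estimated. Inequality (7) is also an explicit bound at every finite horizon. Quadratic instances of this kind were used before Yang et al. in the lower bound of Karimireddy et al. (2022).

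The matching upper bound is the usual descent estimate for biased gradients (see, e.g., Ajalloeian & Stich, 2020). Appendix A.2 gives the proof, which is essentially that of Yang et al.

**Theorem 4.6** (Upper bound; Yang et al., 2025). *Under Assumptions 4.1–4.3, ByzGD with an $\epsilon$-accurate aggregator and $\eta=1/L$ satisfies, for all $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\|\nabla F(\mathbf w_t)\|^2\le\frac{2L\,[F(\mathbf w_0)-F^*]}T+\epsilon G^2.$$

*If Assumption 4.4 also holds, then*

$$F(\mathbf w_T)-F^*\le\Big(1-\frac\mu L\Big)^T[F(\mathbf w_0)-F^*]+\frac{\epsilon G^2}{2\mu}.$$

The original statement prints $F^*-F(\mathbf w_T)$ in the first bound. Its proof gives $F(\mathbf w_0)-F^*$, as written here.

By Theorem 3.4, the trimmed mean is a robust aggregator with $\epsilon=\rho$. With this aggregator and $\eta=1/L$, the two quantities in (5) have upper limits at most $\rho G^2$ and $\rho G^2/(2\mu)$, for all losses satisfying Assumptions 4.1–4.4. Hence neither constant in Theorem 4.5 can be increased.

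## 5. Conclusion

The tight bound of Yang et al. (2025) for robust gradient descent with a constant learning rate follows from the majority property, the standard descent estimate and two uses of Cauchy–Schwarz. The first use, on the summed update rule, replaces the case analysis of the trajectory. The second, on inputs centered at their trimmed mean, proves the accuracy and the robustness of that aggregator together, both with optimal constants.

## A. Proof Details

### A.1. Proof of Theorem 3.2

Let $\mathbf a=\mathbf{Agg}(\mathbf x_1,\dots,\mathbf x_n)$, and let $S$ be a uniformly random subset of $[n]$ of size $n-f$. All indices are equally likely to lie in $S$, so $\mathbb E\,\bar{\mathbf x}_S=\bar{\mathbf x}$. Jensen's inequality, robustness and (2) give, in turn,

$$\|\mathbf a-\bar{\mathbf x}\|^2\le\mathbb E\|\mathbf a-\bar{\mathbf x}_S\|^2\le\kappa\,\mathbb E\,\sigma_S^2\le\kappa\,\mathbb E\Big[\frac1{|S|}\sum_{i\in S}\|\mathbf x_i-\bar{\mathbf x}\|^2\Big]=\kappa\sigma^2.\qquad\square$$

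### A.2. Proof of Theorem 4.6

By $L$-smoothness, for all $\mathbf w,\mathbf a\in\mathbb R^d$,

$$F\Big(\mathbf w-\frac{\mathbf a}L\Big)-F(\mathbf w)\le-\frac{\langle\nabla F(\mathbf w),\mathbf a\rangle}L+\frac{\|\mathbf a\|^2}{2L}=\frac{\|\mathbf a-\nabla F(\mathbf w)\|^2-\|\nabla F(\mathbf w)\|^2}{2L}.\tag{8}$$

Take $\mathbf w=\mathbf w_t$ and let $\mathbf a$ be the aggregate at step $t$. Accuracy and Assumption 4.3 give $\|\mathbf a-\nabla F(\mathbf w_t)\|^2\le\epsilon G^2$. Writing $\Delta_t=F(\mathbf w_t)-F^*\ge0$, we obtain

$$\Delta_{t+1}\le\Delta_t-\frac{\|\nabla F(\mathbf w_t)\|^2}{2L}+\frac{\epsilon G^2}{2L}.\tag{9}$$

Summing (9) over $0\le t<T$ proves the first bound.

The second bound is trivial if $F$ is constant. Otherwise, choose $\mathbf w$ with $F(\mathbf w)>F^*$. Assumption 4.4 and (8) with $\mathbf a=\nabla F(\mathbf w)$ give

$$2\mu\,[F(\mathbf w)-F^*]\le\|\nabla F(\mathbf w)\|^2\le2L\,[F(\mathbf w)-F^*],$$

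so $0\le1-\mu/L<1$. By (9) and Assumption 4.4,

$$\Delta_{t+1}\le\Big(1-\frac\mu L\Big)\Delta_t+\frac{\epsilon G^2}{2L}.$$

Iterating this inequality and using $\sum_{j\ge0}(1-\mu/L)^j=L/\mu$ proves the second bound. $\square$
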